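# A Note on the Number of Columns that Determine the Split Rank of an Intersection Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deleting columns from an $m$-row continuous corner relaxation cannot increase the split rank of an intersection cut. We ask how many columns must be kept so that the rank does not drop, and answer this for rational data. Infinite rank is always retained by $m^3/2+O(m^2)$ columns, and this is asymptotically best possible. If the fractional point has denominator $q$, rank greater than one is retained by $(q-1)2^{m-1}$ columns, which is tight within a factor of two for $m\ge2$ and $q\ge4$. For $m\ge4$ and any finite $k\ge1$, no number of columns depending only on $m$ and $k$ always retains rank greater than $k$. Finally, there are two-row cuts of arbitrarily large rank in which any $N$ columns give rank at most $N+1$. In particular, the split rank is not a function of Dey's restricted lattice-free set.

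&nbsp;

Intersection cuts (Balas [3]) are the basic valid inequalities for the system

$$x=f+\sum_{j=1}^n r^jy_j,\qquad x\in\mathbb Z^m,\quad y\in\mathbb R^n_+, \tag{1}$$

with $f\in\mathbb Q^m\setminus\mathbb Z^m$ and $r^j\in\mathbb Q^m$. Their split rank is the number of rounds of split cuts needed to derive them. Dey [10] bounds this rank from below by selecting at most $m+1$ columns, building from them a *restricted lattice-free set*, and counting integer points on its facets. The point that certifies his bound uses only the selected columns. He leaves open whether the best restricted lattice-free set determines the rank.

This suggests a Helly-type question. If a cut has rank greater than $k$, must this already be true on a few of its columns, and on how many? Validity is local in this sense, since an invalid inequality is violated by a solution of (1) that uses at most $m$ columns.

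Let $h_k(m)$ be the number of columns needed in the worst case to retain rank greater than $k$, and let $h_\infty(m)$ be the number needed to retain infinite rank. Write $h_1(m,q)$ when only systems with $qf\in\mathbb Z^m$ are considered. For cuts with rational coefficients we prove the following.

| Property retained | Columns needed | Range | Theorem |
|---|---|---|---|
| rank $>1$ | $(q-1)2^{m-2}\le h_1(m,q)\le(q-1)2^{m-1}$ | $m\ge2,\ q\ge4$ | 8 |
| rank $>k$ | $h_k(m)=\infty$ | $m\ge4,\ 1\le k<\infty$ | 11 |
| infinite rank | $m\binom{m-1}{2}\le h_\infty(m)\le m\binom{m+2}{2}+m$ | $m\ge6$ | 16 |

Thus polynomially many columns decide whether split cuts ever produce a given cut, while exponentially many may be needed to decide whether one round does. The rank lost by deleting columns is also unbounded. For every $K\ge1$, Theorem 10 gives a two-row cut of rank $K+1$ in which any $N$ columns give rank at most $N+1$. This answers Dey's question in the negative.

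Section 1 contains definitions and related work. Section 2 proves the results, and Section 3 lists what remains open.

## 1 Restrictions: Definitions and Literature Review

We work in the space of the $y$-variables and write $x(y)=f+\sum_jr^jy_j$. Let $M^0=\mathbb R^n_+$ and $M^I=\{y\in M^0\mid x(y)\in\mathbb Z^m\}$. Let $P\subseteq\mathbb R^m$ be a closed convex set whose interior contains $f$ but no integer point. The *intersection cut* of $P$ is

$$\alpha^Ty\ge1,\qquad \alpha_j=\inf\{\lambda>0\mid f+r^j/\lambda\in P\}. \tag{2}$$

We assume throughout that $\alpha$ is rational. A *split function* is a function $\pi(x)=a^Tx+b$ with $a\in\mathbb Z^m$ and $b\in\mathbb Z$.

**Definition 1 (Split rank)** *Let $M^k_\pi=\operatorname{conv}\{y\in M^k\mid\pi(x(y))\notin(0,1)\}$ and $M^{k+1}=\bigcap_\pi M^k_\pi$, where $\pi$ ranges over all split functions. The set $M^k$ is the $k$-th split closure. The split rank of (2) is the least $k$ for which (2) holds on $M^k$, and is infinite if there is no such $k$.*

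**Definition 2 (Restriction)** *The restriction to $S\subseteq\{1,\dots,n\}$ is obtained by deleting the variables $y_j$, $j\notin S$, from (1) and (2). Its split rank is denoted $\operatorname{rank}(S)$.*

*The number $h_k(m)$ is the least $N$ such that every $m$-row intersection cut of rank greater than $k$ has a set $S$ with $|S|\le N$ and $\operatorname{rank}(S)>k$. It is $\infty$ if no such $N$ exists. The numbers $h_1(m,q)$ and $h_\infty(m)$ are defined likewise.*

Cook, Kannan and Schrijver [8] prove that split closures are polyhedra and give a cut of infinite rank, which Li and Richard [12] extend to higher dimensions. For two rows, Dey and Louveaux [11] show that infinite rank comes only from the triangle of [8] with columns pointing to its vertices, so three columns account for it. Basu, Cornuéjols and Margot [4] and Del Pia [9] characterize infinite rank in every dimension. These characterizations involve all the tight integer points on a face, of which there may be exponentially many. We use Del Pia's theorem in Section 2.3.

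Andersen, Cornuéjols and Li [1] show that the first split closure of a polyhedron is determined by its basic relaxations. That result discards constraints, and gives no reduction for (1), which is already basic. The vertices of $\operatorname{conv}(M^I)$ have at most $m$ nonzero components; see Andersen *et al.* [2] for $m=2$. Bhardwaj and Narayanan [6] use an arithmetic progression of splits to build three-column systems whose split closure has many facets. Proposition 7 also uses a progression of splits, to build a vertex with many nonzero components. We know of no earlier study of the numbers in Definition 2 for general $m$.

## 2 Bounds on the Number of Columns

Subscripts denote components, and $e^i$ is the $i$-th unit vector. For a split function $\pi$ with $t=\pi(f)\in(0,1)$, define

$$g_t(\xi)=\max\Big\{\frac{\xi-t}{1-t},\ \frac{t-\xi}{t}\Big\},\qquad c_j(\pi)=g_t\big(\pi(f+r^j)\big).$$

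Note that $c(1-\pi)=c(\pi)$. We first collect some elementary facts. Parts 2 and 3 below are standard [1, 8].

**Proposition 3**

1. *The sets $M^k_\pi$ and $M^k$ are closed under adding nonnegative vectors.*
2. *The $k$-th closure of the restriction to $S$ is $\{y\in M^k\mid y_j=0\ \forall j\notin S\}$. In particular, $\operatorname{rank}(S)$ is nondecreasing in $S$.*
3. *$M^1=\{y\ge0\mid c(\pi)^Ty\ge1\text{ whenever }0<\pi(f)<1\}$, and finitely many of these inequalities suffice.*
4. *Let $y\in M^k$ and $y'\ge y$. If no split function maps $\{x(u)\mid y\le u\le y'\}$ into $(0,1)$, then $y'\in M^{k+1}$.*

**Proof:** 1. We use induction on $k$. Let $u\in M^k$ satisfy $\pi(x(u))\notin(0,1)$, and let $d\ge0$. For large $\lambda$, the point $u+\lambda d$ has the same two properties. Hence $u+d\in M^k_\pi$.

2\. If a convex combination of nonnegative vectors vanishes outside $S$, then so does each vector used. Apply induction on $k$.

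3\. If $\pi(f)\notin(0,1)$, then $0\in M^0_\pi$, so $M^0_\pi=M^0$. Otherwise $c(\pi)^Ty\ge1$ holds on both sides of the split, and $e^j/c_j(\pi)\in M^0_\pi$ whenever $c_j(\pi)>0$. By part 1, this inequality and $y\ge0$ describe $M^0_\pi$. The vectors $c(\pi)$ are nonnegative and have a common denominator, so by Dickson's lemma only finitely many are minimal.

4\. Given $\pi$, choose $u$ with $y\le u\le y'$ and $\pi(x(u))\notin(0,1)$. By part 1, $u\in M^k$. Hence $u\in M^k_\pi$, and so $y'\in M^k_\pi$. □

The next proposition will confirm that the inequalities we construct are intersection cuts.

**Proposition 4** *Let $\alpha$ be a positive rational vector. Then $\alpha^Ty\ge1$ is an intersection cut if the following two conditions hold.*

*(a) $\alpha^Ty>1$ for all $y\in M^I$.*

*(b) For each $j$, some linear function $\ell_j$ satisfies $\ell_j(r^j)=\alpha_j$ and $\ell_j(r^i)\le\alpha_i$ for all $i$.*

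**Proof:** By (a), the convex hull of $f$ and the points $f+r^j/\alpha_j$ contains no integer point. Neither does the convex hull $P$ of these points and a sufficiently small cube around $f$. For a small cube, $\ell_j(x-f)\le1$ holds on $P$. Therefore $f+r^j/\alpha_j$ is on the boundary of $P$. □

### 2.1 Split Rank One

The upper bound starts from the midpoint argument familiar from the integer Helly theorem (Bell [5]). Here the midpoints yield linear relations between tight cuts, which we read modulo two.

**Proposition 5** *If $qf\in\mathbb Z^m$ for an integer $q\ge2$, then every vertex of $M^1$ has at most $(q-1)2^{m-1}$ nonzero components.*

**Proof:** Let $\bar y$ be a vertex with support $S$. Call $\pi$ *tight* if $0<\pi(f)<1$ and $c(\pi)^T\bar y=1$. Let $G\subseteq\mathbb Q^S$ be the additive group generated by the subvectors $c_S(\pi)$ with $\pi$ tight. These vectors have a common denominator, and they span $\mathbb Q^S$ by Proposition 3(3). Hence $G/2G$ has dimension $|S|$ over the field with two elements.

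The split functions vanishing at $f$ form a lattice $\Lambda$ of rank $m$. Call $\pi$ and $\pi'$ *equivalent* if $\pi-\pi'\in2\Lambda$. There are at most $q-1$ possible values of $\pi(f)$ in $(0,1)$, and each gives at most $2^m$ classes. The map $\pi\mapsto1-\pi$ fixes no class, because $2\pi-1$ has an odd constant term. It therefore groups the classes into at most $(q-1)2^{m-1}$ pairs.

Let $\pi$ and $\pi'$ be tight and equivalent. Then $\sigma=(\pi+\pi')/2$ is a split function with the same value $t$ at $f$. Convexity of $g_t$ gives $2c(\sigma)\le c(\pi)+c(\pi')$. Since $c(\sigma)^T\bar y\ge1$, equality holds in every component of $S$, and $\sigma$ is tight. Thus

$$c_S(\pi)-c_S(\pi')=2\big(c_S(\sigma)-c_S(\pi')\big)\in2G.$$

Since also $c(1-\pi)=c(\pi)$, each pair of classes contributes at most one generator to $G/2G$. □

The following example is the smallest case of the construction for the lower bound.

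**Example 6** *Let $f=(-\frac14,0)$ and $r^j=(\frac14,\frac j4)$ for $j=1,2,3$. The split functions $x_2-ix_1$, $i=1,2,3$, give*

$$y_2+2y_3\ge3,\qquad y_1+y_3\ge2,\qquad 2y_1+y_2\ge3.$$

*When any one variable is zero, these imply $7y_1+4y_2+7y_3\ge21$. On the other hand, the calculation in Step 3 below, with $\delta=\epsilon=0$, shows that $(1,1,1)\in M^1$. So $7y_1+4y_2+7y_3\ge20$ has rank greater than one, although each proper restriction has rank one.* □

**Proposition 7** *Let $m\ge2$ and $q\ge4$. There is an $m$-row intersection cut with $qf\in\mathbb Z^m$ and $n=(q-1)2^{m-2}$ columns whose rank is greater than one, and all of whose proper restrictions have rank one. It satisfies the hypotheses of Proposition 4.*

**Proof:** We construct a vertex of $M^1$ with no zero component and then cut it off.

*Step 1: an auxiliary matrix.* Let $B_{ij}=g_{i/q}(j/q)$ for $1\le i,j\le q-1$. Row $i$ sums to $\frac{i-1}2+\frac{q-i-1}2=\frac{q-2}2$.

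We claim that $B$ is nonsingular. We have $i(q-i)B_{ij}=i(j-i)+q\max\{i-j,0\}$, and the right side vanishes for $i=0$ and $i=q$. So $Bz=0$ implies

$$\sum_jz_j\big(i(j-i)+q\max\{i-j,0\}\big)=0\qquad(0\le i\le q).$$

Second differences in $i$ give $qz_i=2\sum_jz_j$ for $1\le i\le q-1$. Summing over $i$ gives $(q-2)\sum_jz_j=0$, and hence $z=0$.

*Step 2: the system.* Let $d=m-2$, write $x=(x_1,x_2,x')$ with $x'\in\mathbb R^d$, and let $0<\epsilon<\delta<1/(qm)$. Set $f=(-1/q,0,0)$. For $1\le j\le q-1$ and $v\in\{0,1\}^d$, define a column $r^{j,v}$ by

$$f+r^{j,v}=\big(0,\ \ j/q+\delta\|v\|_1-\epsilon,\ \ \delta(\mathbf 1-2v)\big).$$

For $1\le i\le q-1$ and $u\in\{0,1\}^d$, let $\pi^{i,u}(x)=-ix_1+x_2+u^Tx'$. The $n\times n$ matrix $A$ with rows $c(\pi^{i,u})$ has entries

$$A_{(i,u),(j,v)}=g_{i/q}\big(j/q+\delta\|u-v\|_1-\epsilon\big).$$

The first term in the definition of $g$ is the larger one exactly when $j>i$, or when $j=i$ and $u\ne v$. So the entries are affine in $(\delta,\epsilon)$, and $\det A$ is a polynomial in these parameters.

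Substituting $\delta=0$ in the affine formulas gives $B_\epsilon\otimes J+\epsilon D\otimes I$. Here $J$ is the all-ones matrix of order $2^d$, the matrix $D$ is diagonal with entries $q^2/(i(q-i))$, and $B_\epsilon\to B$ as $\epsilon\to0$. Diagonalizing $J$ shows that the determinant is

$$\det(2^dB_\epsilon+\epsilon D)\,\det(\epsilon D)^{2^d-1},$$

which is nonzero for small $\epsilon>0$. Thus the polynomial $\det A$ is not identically zero. We may therefore take rational $0<\epsilon<\delta$, arbitrarily small, with $A$ nonsingular.

Let $\bar y=A^{-1}\mathbf 1$. Flipping the same coordinate of $u$ and $v$ preserves $A$, so $\bar y_{j,v}=2^{-d}Y_j$ for numbers $Y_j$ that do not depend on $v$. The vector $Y$ solves a system with right side $\mathbf 1$ whose matrix tends to $B$ as $\delta\to0$. By Step 1, $Y_j\to2/(q-2)$. We may assume that $Y_j\ge1/q$ for all $j$.

*Step 3: $\bar y\in M^1$ for small $\delta$.* Let $\pi(x)=a_1x_1+a_2x_2+u^Tx'+b$ be any split function with $t=\pi(f)=i/q\in(0,1)$. Put $\xi_j=j/q+\delta d/2-\epsilon\in(0,1)$. Then

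$$c(\pi)^T\bar y=\sum_jY_j\,2^{-d}\sum_v g_t\Big(a_2\xi_j+b+\delta\sum_{l=1}^d\big(u_l-\tfrac{a_2}2\big)(1-2v_l)\Big). \tag{3}$$

This expression is convex and even in each $u_l-a_2/2$, so it is nondecreasing in each $|u_l-a_2/2|$.

If $(a_2,b)=(1,0)$, then (3) is at least its value at $u=0$, which is $c(\pi^{i,0})^T\bar y=1$. The case $(a_2,b)=(-1,1)$ follows by passing to $1-\pi$.

In all other cases, (3) is at least $W=\sum_jY_jg_t(a_2\xi_j+b)$. Since $g_t(\xi)\ge|\xi-t|$, the inequality $W<1$ forces $|a_2\xi_j+b-t|<q$ for $j=1,2$. This gives $|a_2|<2q^2$ and $|b|<2q^2+q+1$. So only a finite set of triples $(t,a_2,b)$, independent of $\delta$ and $\epsilon$, has to be considered. It suffices to show that $W$ has a limit greater than one for each of them, that is,

$$\sum_{j=1}^{q-1}g_t(a_2j/q+b)>\frac{q-2}2=\sum_{j=1}^{q-1}g_t(j/q). \tag{4}$$

We have $g_t<1$ on $(0,1)$ and $g_t\ge1$ elsewhere. This proves (4) when $a_2=0$. When $a_2\ne0$, the arguments on the left are $q-1$ distinct multiples of $1/q$. They all lie in $(0,1)$ only if $(a_2,b)$ is $(1,0)$ or $(-1,1)$, so (4) holds again.

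*Step 4: the cut.* Let $\beta=A^T\mathbf 1$, which is positive. On $M^1$ we have $\beta^Ty\ge n$, with equality only at $\bar y$. Since $\bar y$ is positive and $M^1$ is a polyhedron, there is a rational $\gamma>n$ such that $\beta^Ty>\gamma$ for every $y\in M^1$ with a zero component. Let $\alpha=\beta/\gamma$. Then $\bar y$ violates $\alpha^Ty\ge1$, and every proper restriction has rank one.

For each $y\in M^I$, linear programming gives $y'\ge0$ with $x(y')=x(y)$, $\alpha^Ty'\le\alpha^Ty$ and at most $m<n$ nonzero components. This gives condition (a) of Proposition 4. Each $c_j(\pi)$ is a maximum of two linear functions of $r^j$. Hence the $\alpha_j$ are the values at the columns of a single maximum of finitely many linear functions, which gives (b). □

**Theorem 8** *For all $m\ge1$ and $q\ge2$, $h_1(m,q)\le(q-1)2^{m-1}$. For $m\ge2$ and $q\ge4$, $h_1(m,q)\ge(q-1)2^{m-2}$.*

**Proof:** Since $\alpha\ge0$, a cut of rank greater than one is violated by a vertex of $M^1$. Restrict to the support of this vertex and apply Propositions 3(2) and 5. The lower bound is Proposition 7. □

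### 2.2 Higher Finite Split Rank

We construct pairs of vectors in the plane at rapidly decreasing scales, called *levels*. They play two roles.

- Each level protects a violating point for one more round. This is property (B) below.
- Split cuts can pass over any run of missing levels in one round. This is property (C).

In this subsection $\|\cdot\|$ is the maximum norm, and $a\cdot s$ denotes $a^Ts$.

**Proposition 9** *Let $K\ge0$, and let $0<\epsilon\le1/(4K+4)$ be rational. Set $s^0=(0,\frac14)$, $a^0=(0,1)$ and $\eta_0=\epsilon$, and say that $s^0$ has level $0$. For $1\le j\le K$ there are a rational number $0<\eta_j\le\eta_{j-1}/4$, a vector $a^j\in\mathbb Z^2$, and two rational vectors $s^{j,+},s^{j,-}$ of level $j$ and norm at most $\eta_{j-1}/4$, with the following properties.*

*(A) $a^j\cdot s>0$ for every vector $s$ of level at most $j$.*

*(B) If $j\ge1$ and $\|p\|\le\eta_j$, then no split function maps all four points $p$, $p+\epsilon s^{j,+}$, $p+\epsilon s^{j,-}$, $p+\eta_{j-1}s^0$ into $(0,1)$.*

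*(C) Let $j<i$ and $x=u+w$. Suppose that $u$ is a nonnegative combination of vectors of level at most $j$, and that $w$ is a nonnegative combination of vectors of level at least $i$ whose multipliers sum to at most $z$. If $a^j\cdot x\le0$, then $a^i\cdot x\le a^j\cdot x+\epsilon z$.*

*(D) For each of the $2K+1$ vectors $s$, some linear function equals $1$ at $s$ and is at most $1$ at the others.*

**Proof:** Let $\lambda_0=0$ and $\mu_0=1$. For $j=1,\dots,K$, make the following choices in order.

1. Choose rationals $\lambda_{j-1}<\lambda_j<\mu_j<\mu_{j-1}$ such that every fraction in $[\lambda_j,\mu_j]$ has denominator at least $4/\eta_{j-1}$. Choose $a^j\in\mathbb Z^2$ with $a^j_2>0$ and $\lambda_j<a^j_1/a^j_2<\mu_j$.

2. Using (A) for the earlier levels, choose $C_j>0$ such that $a^j\cdot s\le C_j\,a^l\cdot s$ whenever $l<j$ and $s$ has level at most $l$. Choose a rational $0<\rho_j\le\eta_{j-1}/4$ such that $(C_j+2)\rho_j\|a^l\|_1\le\epsilon$ for all $l\le j$. Set
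$$s^{j,+}=\rho_j(1,-\lambda_j),\qquad s^{j,-}=\rho_j(-1,\mu_j).$$
Property (A) holds for $j$ because the intervals are nested.

3. Let $F_j$ consist of $(\lambda_{j-1},1)$, $(\mu_{j-1},1)$, and all $a\in\mathbb Z^2$ with $\epsilon|a\cdot s|<1$ for both vectors $s$ of level $j$. These two vectors are linearly independent, so $F_j$ is finite. Choose a rational $0<\eta_j\le\rho_j$ such that
$$\eta_j\|a\|_1<\epsilon|a\cdot s|\quad\text{whenever }a\in F_j,\ s\text{ has level }j,\text{ and }a\cdot s\ne0. \tag{5}$$

To prove (B), suppose that $\pi(x)=a\cdot x+b$ maps the four points into $(0,1)$. Then $0\ne a\in F_j$, and (5) gives $|a\cdot p|<1$. So $b\in\{0,1\}$. Replacing $\pi$ by $1-\pi$ if necessary, we may assume $b=0$.

If $a\cdot s<0$ for a vector $s$ of level $j$, then (5) gives $\pi(p+\epsilon s)<0$. Hence $\lambda_ja_2\le a_1\le\mu_ja_2$. Since $a\ne0$, this forces $a_2\ge4/\eta_{j-1}$. But then $\pi(p+\eta_{j-1}s^0)\ge\pi(p)+1$, a contradiction.

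To prove (C), put $\tau=\epsilon z/(C_i+2)$. Since $\|w\|\le\rho_iz$, both $|a^i\cdot w|$ and $|a^j\cdot w|$ are at most $\tau$. From $a^j\cdot x\le0$ we get $0\le a^j\cdot u\le\tau$. Thus $a^i\cdot x\le(C_i+1)\tau$ and $a^j\cdot x\ge-\tau$, as required.

To prove (D), use the function $4x_2$ for $s^0$. For $s^{j,+}$, let $a=(\lambda_{j-1},1)$. Then $a\cdot s^{j,+}<0$, while $a\cdot s\ge0$ for the other vectors of level at most $j$. Vectors $s$ of higher level have norm at most $\eta_j$, so $|a\cdot s|<|a\cdot s^{j,+}|$ by (5). Hence $x\mapsto(a\cdot x)/(a\cdot s^{j,+})$ has the required property. For $s^{j,-}$, use $(\mu_{j-1},1)$ in the same way. □

**Theorem 10** *For every $K\ge1$ there is a two-row intersection cut with $2K+1$ columns and split rank exactly $K+1$, such that $\operatorname{rank}(S)\le|S|+1$ for every $S$.*

**Proof:** Take the vectors of Proposition 9 as columns, with $\epsilon=1/(4K+4)$. Let $f=(0,\eta_K)$, which is a positive multiple of $s^0$. Let $z$ be the sum of all the $y$-variables. The cut is $z\ge1$.

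*Upper bound.* Let $j_1>\dots>j_h$ be the positive levels that occur in $S$. Add $s^0$ to $S$ and put $j_{h+1}=0$. We claim that, for $1\le k\le h+1$, the $k$-th closure of this restriction satisfies

$$a^{j_k}\cdot x+(k-1)\epsilon z\ge1. \tag{6}$$

By (A), $a^{j_1}\cdot x>0$ on the linear relaxation, which gives the case $k=1$. Assume (6) for some $k\le h$, and split on $a^{j_{k+1}}\cdot x$. The next inequality is immediate on the side where this function is at least $1$. On the side where it is at most $0$, the next inequality follows from (6) and (C), since $S$ has no level strictly between $j_{k+1}$ and $j_k$. This proves the claim.

For $k=h+1$, inequality (6) gives $x_2+z/4\ge1$. Since $x_2\le1/4+z/4$, we obtain $z\ge3/2$. Therefore $\operatorname{rank}(S)\le h+1\le\min\{|S|,K\}+1$ for the original set $S$. Taking all columns also verifies condition (a) of Proposition 4, and (D) is condition (b).

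*Lower bound.* Let $y^K=0\in M^0$. For $j=K,\dots,1$, obtain $y^{j-1}$ from $y^j$ by adding $\epsilon$ to both variables of level $j$ and $\eta_{j-1}$ to the variable of level $0$. By induction, $\|x(y^j)\|\le\eta_j$ for all $j$. By (B) and Proposition 3(4), each step gains one closure, so $y^0\in M^K$. At this point $z\le2K\epsilon+\frac43\epsilon<1$. □

Theorem 10 settles the question in [10]. A restricted lattice-free set in two rows is built from at most three columns. Take $K\ge4$, and let $S$ be the best choice of columns, judged by any criterion that depends only on the resulting set. The restriction to $S$ has the same best restricted lattice-free set as the full system. Its rank is at most $4$, whereas the full cut has rank $K+1$.

We next use the levels to delay the cut of Proposition 7 by a prescribed number of rounds.

**Theorem 11** *For every $m\ge4$ and every finite $k\ge1$, $h_k(m)=\infty$.*

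**Proof:** The case $k=1$ follows from Theorem 8, since $q$ is arbitrary. Let $k\ge2$ and $K=k-2$. Appending zero rows does not change the closures, so it suffices to treat $m=4$.

Given $N$, take the two-row cut $\alpha^Ty\ge1$ of Proposition 7 with more than $N$ columns. Let $\bar y$ be a point of its first closure with $\alpha^T\bar y<1$. Apply Proposition 9 with $\epsilon$ so small that $(2K+2)\epsilon<1-\alpha^T\bar y$.

Consider the system with integer variables $(x,x')\in\mathbb Z^2\times\mathbb Z^2$, fractional point $(f,0)$, and the following columns:

- the *old* columns $(r^j,0)$, with variables $y_j$;
- the columns $(0,s^{j,\pm})$ for $1\le j\le K$;
- four *wide* columns $\big(\pm\frac2{\eta_K}e^l,\ s^0\big)$, $l=1,2$.

Let $z$ be the sum of the variables of the last two kinds. The cut is

$$\alpha^Ty+z\ge1. \tag{7}$$

*It is an intersection cut.* An integer solution with $z\le1$ has $\|x'\|\le1/4$, so $x'=0$. Then $z=0$ by (A), and hence $\alpha^Ty>1$. This is condition (a) of Proposition 4. For condition (b), use $\ell_j(x)-\Gamma a^K\cdot x'$ with $\Gamma$ large for an old column. For any other column, apply the function from (D) to $x'$.

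*Omitting an old column gives rank at most $k$.* Consider the restriction that omits one old column. By Proposition 3(2), the points of its first closure with $z=0$ satisfy $\alpha^Ty\ge1$. Since $a^K\cdot x'\le0$ forces $z=0$, the split on $a^K\cdot x'$ shows that $\alpha^Ty+a^K\cdot x'\ge1$ holds on the second closure.

Now split on $a^j\cdot x'$ for $j=K-1,\dots,0$. As in the proof of (6), property (C) shows that the $(K-j+2)$-th closure satisfies

$$\alpha^Ty+a^j\cdot x'+(K-j)\epsilon z\ge1.$$

For $j=0$ this implies (7), because $x'_2\le z/4$ and $K\epsilon\le1/4$. Thus every restriction to at most $N$ columns has rank at most $k$.

*The full cut has rank greater than $k$.* Extend $\bar y$ by zeros to a point of $M^1$. First add $\eta_K/4$ to each wide variable. Then, for $j=K,\dots,1$, add $\epsilon$ to both variables of level $j$ and $\eta_{j-1}/4$ to each wide variable.

We check that Proposition 3(4) applies to each of these $K+1$ steps. For $l=1,2$, the box of the step contains two points whose images differ by $(\theta e^l,0)$ with $\theta\ge1$. So a split function with values in $(0,1)$ on the image of the box can depend only on $x'$. In the first step this is impossible, because the starting point has $x'=0$. In the step for level $j$ it is impossible by (B), because the starting point has $\|x'\|\le\eta_j$.

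The final point therefore lies in $M^{K+2}=M^k$. It has $z\le(2K+2)\epsilon$, so it violates (7). □

### 2.3 Infinite Split Rank

We use the following theorem of Del Pia [9]; see also Conforti *et al.* [7, Section 7].

**Theorem 12 ([9])** *Let $Q\subseteq\mathbb R^m\times\mathbb R^n$ be a rational polyhedron and $Q_I=\operatorname{conv}(Q\cap(\mathbb Z^m\times\mathbb R^n))$. Let $c^Tw\ge\gamma$ be a rational inequality valid for $Q_I$, and let $\operatorname{proj}$ denote projection onto $\mathbb R^m$. The inequality has infinite split rank if and only if some face $G$ of $\operatorname{proj}\{w\in Q_I\mid c^Tw=\gamma\}$ satisfies both of the following:*

1. *$G$ meets $\operatorname{proj}\{w\in Q\mid c^Tw<\gamma\}$;*
2. *no split function maps the relative interior of $G$ into $(0,1)$.*

For the cut (2), define the convex function $\phi(x)=\min\{\alpha^Ty\mid y\ge0,\ x(y)=x\}$, with value $+\infty$ when there is no such $y$. Let $T=\{x\in\mathbb Z^m\mid\phi(x)=1\}$ be the set of tight integer points. Following [4], call $Y\subseteq\mathbb Z^m$ *2-partitionable* if $|Y|\le1$ or $\pi(Y)=\{0,1\}$ for some split function $\pi$.

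**Corollary 13** *The cut (2) has infinite rank if and only if there is a set $Y\subseteq T$ that is not 2-partitionable and such that $\phi<1$ at some point of $\operatorname{conv}(Y)$.*

**Proof:** The two projections in Theorem 12 are $\operatorname{conv}(T)$ and $\{x\mid\phi(x)<1\}$. Given $G$, take $Y=G\cap T$. Then $G=\operatorname{conv}(Y)$, and $|Y|\ge2$ by condition 1. An identity $\pi(Y)=\{0,1\}$ would contradict condition 2.

Conversely, given $Y$, let $G$ be the smallest face of $\operatorname{conv}(T)$ containing it. Condition 1 holds, and the relative interior of $\operatorname{conv}(Y)$ lies in that of $G$. If $\pi$ mapped the latter into $(0,1)$, then $\pi$ would take only the values $0$ and $1$ on $Y$, and it would take both. □

For the lower bound we need a large configuration that only just fails to be 2-partitionable. Let $m\ge6$, let $w=(1,\dots,1,-2)$, and set

$$E=\{e^i+e^j\mid i<j<m\},\qquad X=E\cup\{0,e^1,\dots,e^m\}\cup\{e^m-e^i\mid i<m\}\cup\{w\}.$$

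**Proposition 14**

1. *The integer points of $\operatorname{conv}(X)$ are the points of $X$, and each of them is a vertex.*
2. *$X$ is not 2-partitionable.*
3. *Every subset of $X$ that omits a point of $E$ is 2-partitionable.*

**Proof:** 1. We show that an integral convex combination $x$ of points of $X$ uses only one point. Let $\lambda$ be the weight of $w$, and let $\mu$ be the total weight of the points with last coordinate $1$.

If $\lambda=0$, then $\mu=x_m\in\{0,1\}$. The points used are then vertices of one unit cube, so only one is used.

If $\lambda>0$ and $\mu=0$, the first $m-1$ coordinates of the points used are binary, so they all agree with those of $w$. Hence only $w$ is used.

If $\lambda,\mu>0$, then $x_i\le1-\mu$, and hence $x_i\le0$, for all $i<m$. Summing gives $(m-1)\lambda\le\mu$. But then $x_m=\mu-2\lambda\in(0,1)$, a contradiction.

2\. Suppose that $\pi(X)=\{0,1\}$. We may assume $\pi(0)=0$, so $\pi(x)=a^Tx$ with $0\ne a\in\{0,1\}^m$. The points of $E$ force $\sum_{i<m}a_i\le1$. The points $e^m-e^i$ force $a_m\ge a_i$, so $a_m=1$. Then $\pi(w)\le-1$, a contradiction.

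3\. Let $Y\subseteq X\setminus\{e^i+e^j\}$ with $|Y|\ge2$. If $w\notin Y$, then $x_m$ maps $Y$ onto $\{0,1\}$ unless it is constant on $Y$. In that case some $x_l$ or $-x_l$ does.

Now let $w\in Y$. The function

$$\pi^{ij}(x)=x_i+x_j+x_m$$

is binary on $X\setminus\{e^i+e^j\}$ and vanishes at $w$. We are done unless it vanishes on $Y$. In that case $Y$ contains no point $e^m-e^l$ with $l\notin\{i,j,m\}$. So each of the $m-3\ge3$ coordinates $x_l$ with $l\notin\{i,j,m\}$ is binary on $Y$. All of them equal $1$ at $w$, and at any other point of $Y$ at least one equals $0$. □

**Example 15** *Let $P=\operatorname{conv}(X)$ and $f=\frac1{4m}\mathbf 1$, which is interior to $P$. Take the columns $x-f$ for $x\in X$. The cut is $\sum_{x\in X}y_x\ge1$, and it is facet-defining because every unit vector lies in $M^I$. Here $T=X$ and $\phi(f)=0$, so the cut has infinite rank.*

*If the column of $e^i+e^j\in E$ is deleted, the cut becomes the split cut of $\pi^{ij}$. Thus a facet of infinite rank can have rank one on every set of fewer than $\binom{m-1}2$ columns.* □

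The upper bound in the next theorem is a dimension count. It is of the same kind as Lovász's bound [13] on the number of edges of a colour-critical hypergraph.

**Theorem 16** *For every $m$, $h_\infty(m)\le m\binom{m+2}2+m$. For $m\ge6$, $h_\infty(m)\ge m\binom{m-1}2$. In particular, $h_\infty(m)=m^3/2+O(m^2)$.*

**Proof:** *Upper bound.* Let (2) have infinite rank, and take $Y$ as in Corollary 13. The polynomials of degree at most two in $m$ variables form a space of dimension $\binom{m+2}2$. So there is a subset $Y'\subseteq Y$ of at most this size such that every such polynomial vanishing on $Y'$ vanishes on $Y$.

Applying this to affine functions shows that $Y'$ and $Y$ have the same affine hull. Applying it to $\pi(\pi-1)$ shows that $Y'$ is not 2-partitionable.

The centroid $\bar x$ of $Y'$ lies in the relative interior of $\operatorname{conv}(Y)$. On $\operatorname{conv}(Y)$, the convex function $\phi$ is at most one, and it is less than one somewhere. Hence $\phi(\bar x)<1$.

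For each $x\in Y'\cup\{\bar x\}$, the minimum defining $\phi(x)$ is attained with at most $m$ nonzero variables. Let $S$ be the union of these supports, so that $|S|\le m\binom{m+2}2+m$. Restricting to $S$ does not change $\phi$ at these points. By Corollary 13, $\operatorname{rank}(S)=\infty$.

*Lower bound.* We modify Example 15 so that each point of $E$ needs $m$ columns of its own. For $p\in E$, choose a rational supporting hyperplane $H_p$ that meets $\operatorname{conv}(X)$ only in $p$. Choose a set $Z_p\subseteq H_p$ of $m$ affinely independent rational points with centroid $p$. Let

$$Z=(X\setminus E)\cup\bigcup_{p\in E}Z_p,\qquad P=\operatorname{conv}(Z)\supseteq\operatorname{conv}(X).$$

By Proposition 14(1), the following hold when each $Z_p$ is close enough to $p$:

- $P\cap\mathbb Z^m=X$;
- the points of $X\setminus E$ are vertices of $P$;
- the points of $Z\setminus Z_p$ lie strictly on the same side of $H_p$ as $f=\frac1{4m}\mathbf 1$.

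So $X\cup Z$ lies on the boundary of $P$, and $P$ has no interior integer point. With the columns $v-f$, $v\in Z$, its intersection cut is $\sum_{v\in Z}y_v\ge1$. We have $T=X$ and $\phi(f)=0$, so the rank is infinite by Proposition 14(2) and Corollary 13.

A set $S\subseteq Z$ with $|S|<m\binom{m-1}2$ omits a point of some $Z_p$. Any representation of $p$ as a convex combination of $Z\cup\{f\}$ uses only points of $H_p$, and therefore uses all of $Z_p$. Hence the tight integer points of the restriction to $S$ lie in $X\setminus\{p\}$. By Proposition 14(3) and Corollary 13, $\operatorname{rank}(S)$ is finite. □

## 3 Discussion

Restricting to a number of columns that depends only on $m$ is a complete method for proving infinite split rank, provided that about $m^3/2$ columns are allowed. For finite rank, Theorem 10 shows that any such method can underestimate the rank by an arbitrarily large factor, already with two rows. Three questions remain.

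First, the bounds in Theorem 8 differ by a factor of two. We also do not know whether Theorem 11 holds for $k\ge2$ with two or three rows.

Second, Theorems 10 and 11 leave room for an approximate statement. Given $m$ and $k$, are there $N$ and $K$ such that a cut has rank at most $K$ whenever all its restrictions to at most $N$ columns have rank at most $k$? For $m\ge2$, Theorem 10 shows that $N$ would have to be at least $k$.

Third, the cut of Example 15 is facet-defining, but the cuts of Sections 2.1 and 2.2 have no tight integer points. Our upper bounds apply to facets as to all intersection cuts. We have not determined how far they can be lowered when only facets are considered.

## References

[1] K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Math. Programming*, 102:457–493, 2005.

[2] K. Andersen, Q. Louveaux, R. Weismantel, and L. A. Wolsey. Inequalities from two rows of a simplex tableau. In *Integer Programming and Combinatorial Optimization (LNCS 4513)*, pages 1–15. Springer, 2007.

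[3] E. Balas. Intersection cuts – a new type of cutting planes for integer programming. *Oper. Res.*, 19:19–39, 1971.

[4] A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Math. Oper. Res.*, 37:21–40, 2012.

[5] D. E. Bell. A theorem concerning the integer lattice. *Stud. Appl. Math.*, 56:187–188, 1977.

[6] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

[7] M. Conforti, A. Del Pia, M. Di Summa, and Y. Faenza. Reverse split rank. *Math. Programming*, 154:273–303, 2015.

[8] W. J. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Programming*, 47:155–174, 1990.

[9] A. Del Pia. On the rank of disjunctive cuts. *Math. Oper. Res.*, 37:372–378, 2012.

[10] S. S. Dey. A note on split rank of intersection cuts. CORE Discussion Paper 56, 2008. Journal version: *Math. Programming*, 130:107–124, 2011.

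[11] S. S. Dey and Q. Louveaux. Split rank of triangle and quadrilateral inequalities. *Math. Oper. Res.*, 36:432–461, 2011.

[12] Y. Li and J.-P. P. Richard. Cook, Kannan and Schrijver's example revisited. *Discrete Optimization*, 5:724–734, 2008.

[13] L. Lovász. Chromatic number of hypergraphs and linear algebra. *Studia Sci. Math. Hungar.*, 11:113–114, 1976.
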